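# Minimax Dynamic Regret in Time-varying MDPs for Every Update Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent controls a time-varying Markov decision process (TVMDP) with unknown, drifting kernels and observes a transition only at prescribed update times. Musavi and Ornik stated a dynamic regret bound for one such agent in terms of its own estimation errors, which leaves the rate open. We determine the minimax rate for every update schedule and every sequence of drift bounds. Every agent pays a cost $\Gamma$ for acting without seeing the state. The minimax regret in excess of $\Gamma$ is given by an explicit functional $\Phi$, up to logarithms and a factor depending only on the number of states and the mixing time. This factor is polynomial when updates are well separated, and it must be exponential in general. With drift $\varepsilon$ per step and one update every $g$ steps, the excess per step over long horizons has order $\varepsilon^{1/3}$ for $g\le2$ and $\min\{1,\varepsilon^{1/4}+(g\varepsilon)^{1/3}\}$ for $g\ge3$.

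## 1 Introduction

Limits on sensing or communication can leave a controller without measurements for long stretches. During such a stretch the controller loses track of the state, its model ages, and the consequences of its actions go unrecorded. Musavi and Ornik [1] formalized this situation for TVMDPs. Within their model we ask:

*For a given schedule of updates and given bounds on the drift, how small can the dynamic regret be?*

With continuous observation, optimism gives $\sqrt T$ regret in stationary MDPs [4]. Under total drift $B$, the rate for bandits is $B^{1/3}T^{2/3}$ [5], and drifting MDPs are treated in [6, 7, 8]. Zhang, Nakahira and Qu [3] analyze planning from forecasts under a mixing condition. All of these works assume feedback at every step.

Other work restricts the feedback. Rossi and Shell [9] plan under periodic observations with a known model. Regret bounds for stationary episodic problems are known when observations are lost at random [10] or triggered by actions [11]. Li and Li [12] obtain the rate $(AB/N)^{1/3}T$ for drifting $A$-armed bandits with $N$ reward queries chosen by the learner.

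The closest results are Theorem 1 of [1] and its counterpart in the follow-up [2], which includes a state-mismatch term. Both bounds contain the estimation error maximized over all state–action pairs. That error is not bounded in those theorems, and it need not vanish when a pair is never observed. Neither theorem therefore yields a rate.

**Our Contribution.** We prove matching upper and lower bounds for each schedule and each drift sequence (Theorem 1). They contain no estimation errors and no charge for variation in the rewards. They show that hiding one state in three already raises the rate from $B^{1/3}T^{2/3}$ to $B^{1/4}T^{3/4}$ (Corollary 1). We also show that the bound of [1], as stated, misses an unavoidable term (Proposition 1).

Several ingredients are borrowed: optimism with infrequent replanning [4], uncertainty bonuses [1], action sequences as composite actions [9], and comparison with the best executable policy [10]. Our probes adapt reward-free exploration [13] to blind action sequences. The conflict between informative and rewarding actions in our lower bound is familiar from feedback graphs [14] and revealing POMDPs [15].

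Section 2 gives the model and the algorithm, and Section 3 the results. The proofs are in the appendices.

**Notation.** We write $\mathrm{sp}(f)=\max f-\min f$, $\mu f=\sum_s\mu(s)f(s)$, and $\|\cdot\|$ for total variation distance. Thus $|\mu f-\mu'f|\le\|\mu-\mu'\|\,\mathrm{sp}(f)$. A *word* is a finite sequence of actions, played without regard to the state. The symbols $O,\Omega,\Theta$ hide absolute constants.

## 2 Problem Setting

Consider a TVMDP $(\mathcal S,\mathcal A,T,\{P_t\}_{t<T},\{r_t\}_{t<T})$ with $S\ge2$ states, $A\ge2$ actions, horizon $T\ge3$ and rewards in $[0,1]$. The unknown kernels satisfy
$$|P_{t+1}(s'\mid s,a)-P_t(s'\mid s,a)|\le\varepsilon_t. \tag{1}$$

At each update time $\tau\in\mathcal T_{\rm upd}=\{0=\tau_0<\tau_1<\cdots\}$, the agent sees $s_\tau$, acts, and sees $s_{\tau+1}$. As in [1], no other information arrives. In particular, rewards earned in unobserved states are not revealed. The state is therefore observed at the times
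$$\mathcal O=\{t<T:\ t\in\mathcal T_{\rm upd}\text{ or }t-1\in\mathcal T_{\rm upd}\}.$$
We call $t\in\{0,\dots,T-2\}$ a *step*. A step is *visible* if $t,t+1\in\mathcal O$, and *hidden* if $t+1\notin\mathcal O$.

**Assumption 1 (Finite-time mixing).** There are $m\ge1$ and $\eta\in(0,1]$ with the following property. For any $t\le T-m$, run any Markov policy from any state at time $t$, and any word of length $m$ from any state at time $t$. Then the two laws of $s_{t+m}$ are within distance $1-\eta$.

The same conclusion follows for random starting states, by convexity. It also follows for history-dependent policies, because from a fixed start their marginals are those of a randomized Markov policy [16, Theorem 5.5.1]. Put $\kappa=m/\eta$.

The contraction lemma that [1] takes from [3] rests on the same condition, with the optimal policy in place of the word. Both conditions hold whenever all pairs of policies overlap. Proposition 3 treats the condition of [3].

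The agent knows the schedule, the reward functions, the bounds $\varepsilon_t$, and $m,\eta$.

### 2.1 Algorithm Development

The algorithm has three components: estimation, planning and probing. Set
$$\Lambda=\lceil\log_2T\rceil,\qquad L=m\lceil(2/\eta)\ln T\rceil,\qquad H=4\kappa,\qquad \lambda=S+\ln(SAT^3).$$
Then $L\ge\max\{3,\Lambda\}$ and $(1-\eta/2)^{L/m}\le1/T$.

#### 2.1.1 Estimation on Drift Windows

A *level* is a number $\delta=2^{-j}$ with $0\le j<\Lambda$. Every level exceeds $1/T$, and the smallest is at most $2/T$. Let $x_t=\sum_{u<t}\varepsilon_u$. At level $\delta$, divide the steps into *cells*
$$C_i=\{t:\ i\delta\le x_t<(i+1)\delta\}.$$
Each nonempty cell has a *window* $W_i=C_{i-1}\cup C_i$. We suppress the level in this notation. By (1), corresponding rows of any two kernels in a window are within distance $S\delta$.

Let $N_t^W(s,a)$ count the visible steps in $W$ before time $t$ at which the pair $(s,a)$ occurred. Let $\hat P_t^W(\cdot\mid s,a)$ be the empirical law of their outcomes, chosen arbitrarily if the count is zero. Write $\varphi(N)=\max\{1,N\}^{-1/2}$.

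A kernel sequence $\tilde P$ is *consistent at time $t$* if, for all levels $\delta$, windows $W$ of that level, steps $u\in W$ and pairs $(s,a)$,
$$\|\tilde P_u(\cdot\mid s,a)-\hat P_t^W(\cdot\mid s,a)\|\le\lambda\big(\varphi(N_t^W(s,a))+\delta\big). \tag{2}$$

#### 2.1.2 Planning between Observations

Let $\nu(t)$ be the first element of $\mathcal O\cup\{T\}$ after $t$. For a word $w=aw'$ of length $\nu(t)-t$, define
$$Z_t(s,w)=r_t(s,a)+P_t(\cdot\mid s,a)\,y,\qquad y=\begin{cases}Z_{t+1}(\cdot,w'),&w'\text{ nonempty},\\ U_{t+1},&w'\text{ empty}.\end{cases}\tag{3}$$
Here $U_T=0$, and $U_t=\max_wZ_t(\cdot,w)$ for $t\in\mathcal O$. Since nothing is learned between observations, $U_t$ is the optimal value of an agent that knows the kernels and sees the state only on $\mathcal O$.

To *plan* at time $t\in\mathcal O$, choose a consistent $\tilde P$ satisfying Assumption 1. If none exists, use uniform kernels. Let $W(\delta,u)$ be the window of the level-$\delta$ cell containing step $u$, and put
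$$b_u(s,a)=\min\Big\{1,\ 2\lambda\min_\delta\big(\varphi(N_t^{W(\delta,u)}(s,a))+\delta\big)\Big\},\qquad b_{T-1}=1. \tag{4}$$
Solve (3) with kernels $\tilde P$ and rewards $\tilde r_u=r_u+Hb_u$, obtaining $\tilde Z$ and $\tilde U$. At each observation time $u$, the plan starts a word maximizing $\tilde Z_u(s_u,\cdot)$.

#### 2.1.3 Probing

A plan may use some state–action pairs only where their outcomes cannot be seen. A probe steers the system so that poorly sampled pairs occur at an update time.

Let $n_\delta=A\delta^{-2}$, and let $h_i$ be the number of hidden steps in $C_i$. The window $W_i$ of level $\delta=2^{-j}$ is *active* if $\delta\le1/(SL^2)$, $h_i>A\delta^{-3}$, and $W_i$ contains at least $n_\delta$ updates.

In an active window, consider the $(L+1)$-th through $n_\delta$-th updates. Such an update $\tau_k$ is a *probe time* if
$$k\equiv\big(2j+(i\bmod2)\big)(L+1)\pmod{2\Lambda(L+1)}.$$
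Its probe occupies the steps $\tau_k-L,\dots,\tau_k$, which lie in $W_i$. Windows of equal level and parity are disjoint, so no two probes overlap.

Consider a probe of $W$ that ends at $\tau$. Put
$$\xi=3LS\delta,\qquad f(s)=\max_a\varphi(N^W_{\tau-L}(s,a)).$$
Call a time-invariant kernel $Q$ *plausible* if:

1. $\|Q(\cdot\mid s,a)-\hat P^W_{\tau-L}(\cdot\mid s,a)\|\le\lambda(f(s)+\delta)$ for all $s,a$;
2. under $Q$, each word of length $L$ takes any two starting states to laws within distance $\xi$.

Let $\mu_w^Q$ be the law reached by the word $w$ under $Q$ from a fixed reference state. The probe chooses a plausible $Q$ and a word $w\in\mathcal A^{2L}$ that jointly maximize $\mu_w^Qf$. If no kernel is plausible, $w$ is arbitrary. It draws $\ell$ uniformly from $\{L,\dots,2L\}$ and plays $w_{\ell-L+1},\dots,w_\ell$. At time $\tau$ it sees $s_\tau$ and plays an action minimizing $N^W_{\tau-L}(s_\tau,\cdot)$.

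**Algorithm 1 (Optimistic planning with probes).** At each time $t$:

1. If $t$ lies in a probe, play the probe's action.
2. Otherwise, follow the current plan. First compute a new plan if $t=0$, if a probe ended at $t-1$, or if step $t-1$ raised a count $N^W(s,a)$ of some level $\delta$ to $\delta^{-2}$.
3. If step $t$ is visible, record its transition.

An interval during which one plan is followed is called a *run*. Every run starts at a time in $\mathcal O$.

### 2.2 Dynamic Regret Objective

Let $J_T^\star(s)$ be the optimal expected total reward with known kernels and full observation. Let $J_T^{\rm alg}(s)$ be the agent's expected total reward. We use the regret of [1], together with the cost of missing states:
$$\mathcal{DR}(T)=\max_s\big(J_T^\star(s)-J_T^{\rm alg}(s)\big),\qquad \Gamma=\max_s\big(J_T^\star(s)-U_0(s)\big).$$
Every agent has $\mathcal{DR}(T)\ge\Gamma$ on every instance, and an agent that knows the kernels can attain equality. The cost of learning is therefore $\mathcal{DR}(T)-\Gamma$.

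## 3 Regret Analysis

Any valid bound must account for $\Gamma$, and the bound of [1] does not.

**Proposition 1.** For every schedule, there is an instance satisfying the hypotheses of Theorem 1 of [1] (April 2026 version) on which the stated bound is zero, while $\Gamma=(T-|\mathcal O|)/2$.

*Proof.* Take $\mathcal S=\mathcal A=\{0,1\}$, uniform transitions, $r_t(s,a)=\mathbf 1\{s=a\}$, and bonus weight $\beta=0$. All policies overlap completely. The fully observed optimal values are constant in the state under any kernel, so the spans $\tilde V$ and $\tilde W_t$ of [1] vanish. The rewards do not vary, so every term of that bound is zero. However, every agent loses $1/2$ in expectation at each $t\notin\mathcal O$, and no loss is necessary at other times. ∎

The missing contribution is the state-mismatch term (III), which is estimated in the proof in [1] but omitted when the estimates are combined.

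We next define the quantity that governs learning.

**Definition 1 (Schedule complexity).** At level $\delta$, a step $t\in C_i$ is *waiting* if fewer than $n_\delta$ updates of $W_i$ occur strictly before $t$. Let $z_i$ be the number of waiting steps in $C_i$. Set
$$\Phi_\delta=\delta\sum_i\Big[z_i+\min\{|C_i|,A\delta^{-2}\}+\min\{h_i,A\delta^{-3}\}\Big],\qquad \Phi=\max_\delta\Phi_\delta.$$

Note that $\Phi\ge1$. Let $d$ be the largest number of elements of $\mathcal O$ among $L$ consecutive times, and put
$$\chi=\min\{S^d,(8\kappa S)^{S+1}\}.$$
If no step is hidden, put $\chi=1$ instead. When updates are at least $L$ apart, $\chi\le S^2$.

**Theorem 1.** Fix any schedule and any drift bounds.

(a) On every TVMDP satisfying (1) and Assumption 1, Algorithm 1 achieves
$$\mathcal{DR}(T)\le\Gamma+O\big(\chi S^3\kappa^4\ln^5(AT)\big)\,\Phi.$$

(b) For all $S,A\ge2$, $m\ge1$, $\eta\le3/4$ and every agent, some such TVMDP has $\Gamma=0$ and
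$$\mathcal{DR}(T)\ge\Phi/1152.$$

The instances in (b) also satisfy the mixing conditions of [1, 2, 3]. The three terms of $\Phi_\delta$ have the following meaning.

- **Waiting.** Accuracy $\delta$ requires about $A\delta^{-2}$ recent samples. Until the schedule has supplied them, each step costs $\delta$.
- **Exploration.** Collecting those samples means trying actions that may be worse by $\delta$.
- **Hidden outcomes.** An action that is useful at hidden steps may be expensive whenever its outcome is seen. The agent then either pays a constant for each of $A\delta^{-2}$ samples or loses $\delta$ at each hidden step.

**Corollary 1.** Let
$$R_1=\sqrt{AgT}+(AgB)^{1/3}T^{2/3},\qquad R_2=A^{1/3}T^{2/3}+(AB)^{1/4}T^{3/4}.$$

(a) If $\sum_t\varepsilon_t\le B$ and any $g$ consecutive times contain an update, then $\Phi=O(\min\{T,R_1+R_2\})$.

(b) If $\varepsilon_t=B/T$ and updates occur at the multiples of $g\le T$, then
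$$\Phi=\begin{cases}\Theta(\min\{T,R_1\}),&g\le2,\\ \Theta(\min\{T,R_1+R_2\}),&g\ge3.\end{cases}$$
No schedule with the same number of updates has $\Phi$ of smaller order.

For small constant drift $\varepsilon$ and a long horizon, $\Phi/T$ thus jumps from $(A\varepsilon)^{1/3}$ to $(A\varepsilon)^{1/4}$ at $g=3$. It keeps that order until $g\approx(A\varepsilon)^{-1/4}$, and then grows as $(Ag\varepsilon)^{1/3}$.

The next two results concern the factor $\chi$ and the mixing condition.

**Proposition 2.** There are stationary problems with $A=2$, update period $3$, arbitrarily large $S$, and $\kappa,\ln T=O(S)$, on which $\Gamma=0$ and every agent has worst-case regret at least $2^{\Omega(S)}\Phi$. Hence $\chi$ cannot be replaced by a polynomial for all schedules.

**Proposition 3.** Replace the word in Assumption 1 by the optimal policy, as in [3]. If any $g$ consecutive times contain an update, a variant of Algorithm 1 achieves
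$$\mathcal{DR}(T)\le\Gamma+C(S,A,m,\eta)\,g^2(\ln T)^5\,\Phi.$$

These results are statistical. We do not claim that Algorithm 1 runs in polynomial time, or that the powers of $S$, $\kappa$ and $\ln T$ are optimal. The lower bound for hidden outcomes uses time-varying rewards, as the model permits.

## References

[1] N. Musavi, M. Ornik. Dynamic regret in time-varying MDPs with intermittent information. arXiv:2604.13255, 2026.

[2] N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer, M. Ornik. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972, 2026.

[3] Z. Zhang, Y. Nakahira, G. Qu. Predictive control and regret analysis of non-stationary MDP with look-ahead information. TMLR, 2025.

[4] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

[5] O. Besbes, Y. Gur, A. Zeevi. Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. arXiv:1405.3316.

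[6] P. Gajane, R. Ortner, P. Auer. Variational regret bounds for reinforcement learning. arXiv:1905.05857.

[7] W. C. Cheung, D. Simchi-Levi, R. Zhu. Reinforcement learning for non-stationary Markov decision processes: the blessing of (more) optimism. arXiv:2006.14389.

[8] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.

[9] F. Rossi, D. Shell. Planning under periodic observations: bounds and bounding-based solutions. arXiv:2208.03351.

[10] M. Chen, J. Meng, Y. Bai, Y. Ye, H. V. Poor, M. Wang. Efficient reinforcement learning with impaired observability. arXiv:2306.01243.

[11] A. Ryabchenko, W. Mou. Reinforcement learning with action-triggered observations. arXiv:2510.02149.

[12] S. Li, J. Li. Constrained feedback learning for non-stationary multi-armed bandits. NeurIPS, 2025.

[13] E. Kaufmann, P. Ménard, O. D. Domingues, A. Jonsson, E. Leurent, M. Valko. Adaptive reward-free exploration. ALT, 2021.

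[14] N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: beyond bandits. COLT, 2015.

[15] F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.

[16] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

## Appendix A. Helper Lemmas

Let $\mathcal F_t$ denote the history through $s_t$, including unobserved states, before any random draw by the agent at time $t$.

**Lemma 1 (Span).** Under Assumption 1, if the rewards lie in $[0,R]$, then every $U_t$ and every $Z_t(\cdot,w)$ has span at most $HR$, whatever the schedule.

*Proof.* Scale so that $R=1$, and let $\alpha=1-\eta$. Two copies of the system that follow the same word have laws within $\alpha^{\lfloor j/m\rfloor}$ after $j$ steps. With $q=\lfloor(\nu(t)-t)/m\rfloor$, this gives
$$\mathrm{sp}(Z_t(\cdot,w))\le\kappa(1-\alpha^{q+1})+\alpha^q\,\mathrm{sp}(U_{\nu(t)}). \tag{5}$$
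It therefore suffices to prove $\mathrm{sp}(U_t)\le3\kappa$, which we do by backward induction.

The claim is clear if $T-t<m$. Otherwise, let $t'$ be the first element of $\mathcal O\cup\{T\}$ with $t'\ge t+m$. Let $t''\in[t,t+m)$ be the element preceding it.

Suppose $t'-t\le2m$. Until time $t'$, compare the optimal policy from one state with a fixed word from another. Assumption 1, applied to the last $m$ steps, gives $\mathrm{sp}(U_t)\le2m+3\kappa\alpha\le3\kappa$.

Suppose instead that $t'-t>2m$. Then (5) applies at $t''$ with $q\ge1$, and $1-\alpha^{q+1}\le2(1-\alpha^q)$. Hence
$$\mathrm{sp}(U_{t''})\le2\kappa(1-\alpha^q)+3\kappa\alpha^q\le3\kappa-m.$$
Finally, $\mathrm{sp}(U_t)\le t''-t+\mathrm{sp}(U_{t''})\le3\kappa$. ∎

**Lemma 2 (Confidence).** The event $\mathcal E$ that $P$ is consistent at all times has probability at least $1-T^{-3}$.

*Proof.* Fix a window, a pair $(s,a)$ and a set $X\subseteq\mathcal S$. Over the successive recorded visits $u$, the variables $\mathbf 1\{s_{u+1}\in X\}-P_u(X\mid s,a)$ are martingale differences, each in a conditional range of length one. By the Azuma–Hoeffding inequality, the average of the first $n$ exceeds $\sqrt{\lambda/n}$ with probability at most $e^{-2\lambda}$.

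There are at most $T^2$ windows, so a union bound gives failure probability at most $SAT^32^Se^{-2\lambda}\le T^{-3}$. Drift within the window adds at most $S\delta$ to the error. Since $\lambda\ge S$, inequality (2) follows. ∎

We also use the following observation. Suppose that $b\le1\le K$ and that $b\le K\delta$ at each level in some set of *good* levels. Considering the largest level that is not good, if there is one, gives
$$b\le2K\Big(\frac1T+\sum_{\delta\text{ not good}}\delta\Big). \tag{6}$$

## Appendix B. Proof of Theorem 1(a)

For a time $u$ in a run, abbreviate the current plan's $b_u(s_u,a_u)$ to $b_u$. During probes, set $b_u=0$. Let $N_{\rm pr}$ be the number of steps spent in probes and $N_{\rm run}$ the number of runs. We use three lemmas.

**Lemma 3.** From every initial state $s$,
$$U_0(s)-J_T^{\rm alg}(s)\le N_{\rm pr}+3H^2\Big(1+\mathbb E N_{\rm run}+\mathbb E\sum_ub_u\Big).$$

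**Lemma 4.** The sum of $b_u$ over visible steps is $O(\lambda S\Lambda\Phi)$.

**Lemma 5.** The sum of $\mathbb Eb_u$ over the remaining steps is $O(\chi\lambda^2SL^2\Lambda\Phi)$.

An active window has at most $n_\delta/(L+1)$ probes. They occupy at most $n_\delta=\delta\min\{h_i,A\delta^{-3}\}$ steps, so $N_{\rm pr}\le\Lambda\Phi$.

The number of counts of $W_i$ that reach $\delta^{-2}$ is at most
$$\min\{SA,\delta^2|W_i|\}\le S\delta^2\big(\min\{|C_{i-1}|,n_\delta\}+\min\{|C_i|,n_\delta\}\big).$$
Hence $N_{\rm run}\le1+3S\Lambda\Phi$. The final time contributes $b_{T-1}=1$. Since $\lambda=O(S\ln(AT))$ and $L=O(\kappa\ln T)$, the three lemmas yield Theorem 1(a). ∎

*Proof of Lemma 3.* Put $v_t=\max_{s,w}Z_t(s,w)$ and $v_T=0$. Then $U_0\le v_0$ and $v_t-v_{t+1}\le1$.

Work on $\mathcal E$, and fix a run $[t,t')$. Define $\tilde v$ from its plan in the same way. By (2) and (4), the rows of $P_u$ and $\tilde P_u$ at $(s,a)$ are within $b_u(s,a)$. Since $0\le\tilde r\le2H$, Lemma 1 bounds the spans of the plan's value functions by $2H^2$.

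For every $y$ of span at most $H$, we have $\tilde r_u+\tilde P_uy\ge r_u+P_uy$. In the model $(\tilde P,\tilde r)$, start from $s_t$ and follow the policy that is greedy for the true $Z$. Telescoping (3) shows that its expected reward on $[t,t')$ is at least
$$U_t(s_t)-v_{t'}\ge v_t-H-v_{t'}.$$
At $t'$, switch to a word attaining $\tilde v_{t'}$, and afterwards act greedily for $\tilde Z$. This earns at least $\tilde v_{t'}-2H^2$ more. The combined policy uses only observed states, so its value is at most $\tilde U_t(s_t)$. Thus
$$v_t-v_{t'}\le\tilde U_t(s_t)-\tilde v_{t'}+3H^2. \tag{7}$$
This argument applies to each fixed $t'$, so (7) holds at the random end of the run.

Let $Y_u=\tilde Z_u(s_u,w^u)$, where $w^u$ is the remaining word that this plan prescribes at time $u$, and let $Y_T=0$. Then $Y_t=\tilde U_t(s_t)$ and $Y_{t'}\le\tilde v_{t'}$. Let $y$ be the continuation function in (3) for $Y_u$, so that $Y_{u+1}=y(s_{u+1})$. Put
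$$D_u=P_u(\cdot\mid s_u,a_u)\,y-y(s_{u+1}).$$
These variables are defined off $\mathcal E$ as well. They are martingale differences with $|D_u|\le2H^2$. On $\mathcal E$, (3) gives
$$Y_u-Y_{u+1}\le r_u(s_u,a_u)+3H^2b_u+D_u.$$

Sum this inequality and (7) over all runs, and charge one for each probe step. With $D_u=0$ during probes, we obtain on $\mathcal E$
$$v_0\le\sum_ur_u(s_u,a_u)+N_{\rm pr}+3H^2\Big(N_{\rm run}+\sum_ub_u\Big)+\sum_uD_u.$$
Off $\mathcal E$, this inequality fails by at most $3H^2T$. Take expectations and apply Lemma 2. ∎

## Appendix C. Analysis of Regret at Visible Steps

*Proof of Lemma 4.* For a visible step $u$ in a run, call $\delta$ good if $N_u^{W(\delta,u)}(s_u,a_u)\ge\delta^{-2}$. By the replanning rule, this count had already reached $\delta^{-2}$ when the run began. Hence $b_u\le4\lambda\delta$.

Each visible step increments the count of its own pair. A level $\delta$ therefore fails to be good at no more than $\min\{|C_i|,SA\delta^{-2}\}$ visible steps of $C_i$. Summing (6) with $K=4\lambda$ gives the bound $8\lambda(1+S\Lambda\Phi)$. ∎

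## Appendix D. Analysis of Regret During Skip Intervals

Fix an active window $W$ of level $\delta$, and let $e-1$ be the time of its $n_\delta$-th update. Write
$$\bar P=P_{\min W},\qquad \mu_w=\mu_w^{\bar P},\qquad G(f)=\max_{w\in\mathcal A^{2L}}\mu_wf.$$

Consider a word played over $L$ steps of $W$. Changing the starting state moves the final law by at most $1/T\le\xi/3$. Replacing the true kernels by $\bar P$ moves it by at most $LS\delta=\xi/3$. Two facts follow.

**(F1)** The kernel $\bar P$ satisfies the second condition of plausibility. It is therefore plausible on $\mathcal E$.

**(F2)** If a word $v$ is played from any state over $L$ steps of $W$, the final law is within $\xi$ of $\mu_w$ for every word $w$ ending in $v$.

We first show that, after probing, no word is likely to reach a poorly sampled state.

**Lemma 6.** Let $f_1\ge\dots\ge f_n$ be the functions used by the probes of $W$. Then $\mathbb E\,G(f_n)\le50\lambda SL^2\delta$.

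*Proof.* Consider probe $k$, which ends at $\tau$ and chooses $(Q,w)$. Suppose $\bar P$ is plausible. Then $G(f_k)\le\mu_w^Qf_k$, and the rows of $Q$ and $\bar P$ at $s$ differ by at most $2\lambda(f_k(s)+\delta)$.

In computing $\mu_w^Q$, replace the law after $L$ letters by $\mu_{w_{1:L}}$. By plausibility of $Q$, this moves the final law by at most $\xi$. Now replace $Q$ by $\bar P$ in the remaining steps, from left to right. This gives
$$G(f_k)\le\xi+\mu_wf_k+2\lambda\sum_{\ell=L}^{2L-1}\big(\mu_{w_{1:\ell}}f_k+\delta\big).$$
By (F2) and the uniform choice of $\ell$,
$$\frac1{L+1}\sum_{\ell=L}^{2L}\mu_{w_{1:\ell}}f_k\le\mathbb E[f_k(s_\tau)\mid\mathcal F_{\tau-L}]+\xi.$$
Using (F1) and Lemma 2, we conclude that
$$\mathbb E\,G(f_k)\le T^{-3}+2\lambda(L+1)\big(\mathbb Ef_k(s_\tau)+2\xi\big). \tag{8}$$

The $l$-th probe that ends with a given state–action pair has $f_k(s_\tau)\le\varphi(l-1)$. By the Cauchy–Schwarz inequality, these terminal values sum to at most $3\sqrt{SAn}$ over the $n$ probes.

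Since $2\Lambda(L+1)\le3L^2$ and $n_\delta\ge8L^4$,
$$n\ge\frac{n_\delta-L}{3L^2}-1\ge\frac{n_\delta}{4L^2}.$$
Average (8) over $k$ and use $G(f_n)\le G(f_k)$. The result is
$$\mathbb E\,G(f_n)\le\delta+2\lambda(L+1)\big(6L\sqrt S\,\delta+6LS\delta\big)\le50\lambda SL^2\delta.\qquad∎$$

The next lemma passes from words to agents that use feedback.

**Lemma 7.** Let $f:\mathcal S\to[0,1]$ be $\mathcal F_e$-measurable. If $u\in W$ and $u\ge e+SL$, then
$$\mathbb E[f(s_u)\mid\mathcal F_e]\le\chi\,(G(f)+\xi).$$

*Proof.* All probabilities are conditional on $\mathcal F_e$. We prove the two bounds in the definition of $\chi$ separately.

*The bound $S^d$.* Condition further on $\mathcal F_{u-L}$ and on the agent's random draws. The actions on $[u-L,u)$ then form a word $w(o)$, determined by the list $o$ of at most $d$ states observed there. The probability of observing $o$ and ending at a given state is unchanged if $w(o)$ is played blindly. By (F2), each of the at most $S^d$ lists contributes at most $G(f)+\xi$.

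*The bound $(8\kappa S)^{S+1}$.* Put $p(s)=G(\mathbf 1_s)+\xi$. Append an action $a$ to a word attaining $G(\mathbf 1_s)$, and then delete the first letter. By (F1),
$$G(\mathbf 1_s)\,\bar P(s'\mid s,a)\le G(\mathbf 1_{s'})+\xi.$$
For $t\in W$ we have $P_t\le\bar P+\xi$ entrywise. Hence
$$p(s)\,P_t(s'\mid s,a)\le3p(s'). \tag{9}$$

Number the states so that $p(1)\ge\dots\ge p(S)$. Put $X_j=\{j,\dots,S\}$ and $K=8\kappa S\ge16$. We prove by induction on $j$ that
$$\Pr(s_t\in X_j)\le K^jp(j)\qquad\text{for }t\in W,\ t\ge e+jL. \tag{10}$$
This is immediate if $p(j)\ge\eta/(2S)$, so suppose otherwise.

Let $t'\in W$ with $t'\ge e$. By (F2), a word played over the $L$ steps before $t'$ puts mass at most $Sp(j)<\eta/2$ on $X_j$. Comparing the agent with that word through Assumption 1 gives
$$\Pr(s_{t'}\in X_j\mid\mathcal F_{t'-m})\le1-\eta/2.$$

If $s_t\in X_j$, there are two possibilities. The state may have stayed in $X_j$ throughout $[t-L,t]$, which has probability at most $(1-\eta/2)^{L/m}\le1/T\le p(j)$. Otherwise it last entered $X_j$ at some time $t-\ell$, with $0\le\ell<L$, from a state $i<j$. By (9) and the induction hypothesis,
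$$\begin{aligned}\Pr(s_t\in X_j)&\le p(j)+\sum_{\ell=0}^{L-1}\sum_{i<j}K^ip(i)\,\frac{3Sp(j)}{p(i)}\,(1-\eta/2)^{\lfloor\ell/m\rfloor}\\ &\le p(j)\Big(1+6\kappa S\sum_{i<j}K^i\Big)\le K^jp(j).\end{aligned}$$
This proves (10). Since $G(\mathbf 1_s)f(s)\le G(f)$,
$$\mathbb Ef(s_u)\le K^S\sum_sp(s)f(s)\le SK^S(G(f)+\xi).\qquad∎$$

*Proof of Lemma 5.* Let $u$ be a step in a run that is not visible. At level $\delta$, let $C_i$ be its cell. Call $\delta$ good if either $\delta>1/(SL^2)$, or $W_i$ is active and $u\ge e+SL$.

In the first case, $b_u\le SL^2\delta$. In the second case, the run began after the last probe of $W_i$, so $b_u\le2\lambda(f_n(s_u)+\delta)$. Lemmas 6 and 7 then show that $\mathbb Eb_u\le K'\delta$ at every good level, with $K'=O(\chi\lambda^2SL^2)$.

Now fix $\delta\le1/(SL^2)$, and count the steps of $C_i$ at which this level is not good.

- Suppose $h_i\le A\delta^{-3}$. A step that is not visible is hidden or follows a hidden step, so the count is at most $2h_i+1$.
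- Suppose $h_i>A\delta^{-3}$. If $W_i$ is active, the count is at most $z_i+SL\le z_i+A\delta^{-3}$. If it is inactive, every step of $C_i$ is waiting.

In each case the count is at most twice the bracket in Definition 1. Apply (6) to $\mathbb Eb_u$ and sum over $u$. The total is at most $2K'(1+2\Lambda\Phi)$. ∎

## Appendix E. Proof of Theorem 1(b)

Fix a level $\delta$ and a residue class of the indices $i$ modulo $3$. For $i$ in this class, let
$$\psi_i(t)=\tfrac18\max\big\{0,\ \delta-\mathrm{dist}(x_t,[i\delta,(i+1)\delta])\big\}.$$
This function equals $\delta/8$ on $C_i$ and vanishes outside $C_{i-1}\cup C_i\cup C_{i+1}$. These triples of cells are disjoint.

Label the actions $0,\dots,A-1$. Draw independent variables $\sigma_i$, each equal to $0$ with probability $1/2$ and otherwise uniform on the nonzero actions. Put $\theta_t(0)=0$, and for $a\ne0$ put
$$\theta_t(a)=\sum_i\psi_i(t)\big(2\cdot\mathbf 1\{a=\sigma_i\}-1\big).$$
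From every state, action $a$ leads to state $1$ with probability $1/2+\theta_t(a)$, and otherwise to state $0$. Condition (1) holds because $\theta_t(a)$ is $1/8$-Lipschitz as a function of $x_t$. Both transition probabilities lie in $[3/8,5/8]$, so all policies overlap by at least $3/4$.

We use one of two reward functions:
$$r^{\rm I}_t(s,a)=\tfrac12\mathbf 1\{s=1\},\qquad r^{\rm II}_t(s,a)=r^{\rm I}_t(s,a)+\tfrac12\mathbf 1\{a=0,\ t+1\in\mathcal O\}.$$
Up to a constant, action $a$ at step $t$ contributes $\theta_t(a)/2$ to the expected return, plus the extra reward in case II. The best action does not depend on the state, so $\Gamma=0$. The regret is the expected sum of the nonnegative shortfalls from the best contribution. Let $Y_i$ be the sum of these shortfalls over the $i$-th triple.

Condition on all $\sigma_{i'}$ with $i'\ne i$, and write $\Pr_a$ for the law given $\sigma_i=a$. Let $D\subseteq C_i$ be nonempty, and require it to consist of hidden steps in case II. Define
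$$I=\sum_{t<\max D,\ t+1\in\mathcal O}\psi_i(t)^2\,{\Pr}_0(a_t\ne0).$$
We claim that, after averaging over $\sigma_i$,
$$I\le A/32\quad\Longrightarrow\quad\mathbb EY_i\ge\delta|D|/128. \tag{11}$$

For $\psi\le1/8$, the Kullback–Leibler divergence between Bernoulli laws with means $1/2-\psi$ and $1/2+\psi$ is at most $18\psi^2$. Consider the agent's observations and actions through time $\max D$. By the chain rule, the divergences from $\Pr_0$ to $\Pr_a$ sum over $a\ne0$ to at most $18I$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{9I/(A-1)}\le3/4$.

Let $X$ be the fraction of $D$ on which action $0$ is played. On $D$, a nonzero action loses $\delta/16$ if $\sigma_i=0$, and action $0$ loses $\delta/16$ otherwise. Therefore
$$\mathbb EY_i\ge\frac{\delta|D|}{32}\Big(1-\mathbb E_0X+\frac1{A-1}\sum_{a\ne0}\mathbb E_aX\Big)\ge\frac{\delta|D|}{128},$$
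which proves (11). We apply it in three ways, ignoring empty sets $D$.

1. **Waiting.** Use $r^{\rm I}$, and let $D$ be the waiting steps of $C_i$. At most $2n_\delta$ terms of $I$ are nonzero, and each is at most $\delta^2/64$. Thus $I\le A/32$, and $\mathbb EY_i\ge\delta z_i/128$.

2. **Exploration.** Use $r^{\rm I}$ and $D=C_i$. Under $\Pr_0$, a nonzero action loses $\psi_i(t)/2\ge4\psi_i(t)^2/\delta$. If $I>A/32$, then $\mathbb EY_i\ge2I/\delta\ge A/(16\delta)$. Together with (11), this gives $\mathbb EY_i\ge\delta\min\{|C_i|,A\delta^{-2}\}/128$.

3. **Hidden outcomes.** Use $r^{\rm II}$, and let $D$ be the hidden steps of $C_i$. Under $\Pr_0$, each nonzero action counted in $I$ loses at least $1/2$. If $I>A/32$, then $\mathbb EY_i\ge16I/\delta^2\ge A/(2\delta^2)$. Together with (11), this gives $\mathbb EY_i\ge\delta\min\{h_i,A\delta^{-3}\}/128$.

Sum over $i$, and choose the best of the three cases and the three residue classes. The average regret is at least $\Phi_\delta/1152$, so some realization of $(\sigma_i)$ has at least this regret. Maximizing over $\delta$ completes the proof. ∎

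## Appendix F. Remaining Proofs

*Proof of Corollary 1.* At level $\delta$ there are at most $1+B/\delta$ nonempty cells, and $z_i\le gn_\delta$. Hence
$$\Phi_\delta\le\min\big\{3\delta T,\ (1+B/\delta)(2gA/\delta+A/\delta^2)\big\}.$$
Expand the product and balance each of its four terms against $\delta T$. This gives (a). When $g\le2$, no step is hidden, so the term $A/\delta^2$ is absent and $R_2$ disappears.

For the lower estimates, let $\varepsilon=B/T$ and take any schedule with $N=\lceil T/g\rceil\le2T/g$ updates. In Definition 1, each update is counted for at most $y=\min\{T,2\delta/\varepsilon\}$ later steps. Thus at most $Ny/n_\delta$ steps are not waiting. It follows that $\Phi_\delta\ge\delta T/3$ whenever
$$\delta^2\le Ag/(6T)\quad\text{or}\quad\delta^3\le Ag\varepsilon/12.$$

If $g\ge3$, at least $T-2N\ge(T-4)/3$ steps are hidden. Every cell has at most $\min\{T,\lceil\delta/\varepsilon\rceil\}$ steps. This number is at most $A\delta^{-3}$ whenever $\delta^3\le A/T$ or $\delta^4\le A\varepsilon$. At such levels, $\Phi_\delta\ge\delta(T-4)/3$.

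In each of the four cases, take the largest admissible level. If there is none, or if $T<8$, the required estimate follows from $\Phi\ge1$. ∎

*Proof of Proposition 2.* Let $k$ be large and $M=3k+3$. Let $T$ be the largest multiple of $M$ not exceeding $2^{k-3}$. Updates occur at the multiples of $3$, so the unobserved times are those congruent to $2$ modulo $3$.

The system has positions $0,\dots,M-1$. Each nonzero position carries a bit, so $S=2M-1$. For an unknown $\sigma\in\{0,1\}$, the dynamics are as follows.

- At position $0$, action $1$ advances and action $0$ stays.
- At positions $1,\dots,3k$, the bit is a fresh fair coin. The positions in this range that are not congruent to $2$ modulo $3$ are *gates*. At a gate, the system advances if the action equals the bit, and otherwise returns to $0$. At the other positions it always advances.
- From position $M-2$, action $a$ leads to position $M-1$ with bit $\mathbf 1\{a=\sigma\}$. From there the system returns to $0$.

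Each transition is overridden by a jump to position $0$ with probability $\eta=1/(2M)$. Thus Assumption 1 holds with $m=1$. The reward is one at position $M-1$ with bit $1$, at times congruent to $M-1$ modulo $M$. All other rewards are zero.

An agent that knows $\sigma$ can leave position $0$ at the multiples of $M$ and play $0$ at unobserved times. It sees every gate and collects every attainable reward, so $\Gamma=0$. From position $0$ its value is $qT/M$, where $q=(1-\eta)^{M-1}\ge1/2$.

Now run an arbitrary agent from position $0$ under both values of $\sigma$, using the same randomness. Positions, observations and actions agree until position $M-1$ is occupied at an observed time. A passage that achieves this starts at a time not divisible by $3$, so it meets $k$ gates at unobserved times. The probability that this ever happens is at most $T2^{-k}\le1/8$.

Outside that event, each arrival at a rewarded time pays in exactly one of the two runs. The average value is therefore at most $(q/2+1/8)T/M$. For some $\sigma$, the regret is at least $T/(8M)$. Since $\Phi=O(T^{2/3})$ by Corollary 1, the ratio of regret to $\Phi$ is $2^{\Omega(S)}$. ∎

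*Proof of Proposition 3.* Let $\mathsf u$ denote a uniformly random action. The $m$-step law under $\mathsf u^m$ is entrywise at least $A^{-m}$ times the law under the optimal policy. After replacing $\eta$ by $\eta A^{-m}$, Assumption 1 therefore holds for the single randomized word $\mathsf u^m$.

Modify the algorithm as follows. Require this version of the assumption of $\tilde P$, set $H=4g\kappa$, and use the one-letter alphabet $\{\mathsf u\}$ for all words in probes and in the definition of $G$.

In Lemma 1 we now have $t'-t\le m+g$. Comparing with uniformly random actions, as in the first case of that proof, gives $\mathrm{sp}(U_t)\le(m+g)/\eta$. Hence $\mathrm{sp}(Z_t(\cdot,w))\le g+(m+g)/\eta\le H$.

Facts (F1) and (F2), and Lemmas 2, 3, 4 and 6, hold with the same proofs. In Lemma 7, use only the second bound. Appending $\mathsf u$ in place of $a$ changes the constant in (9) to $3A$, so we may take $\chi=(8A\kappa S)^{S+1}$. The rest of the proof is unchanged, and $H^2$ contributes the factor $g^2$. ∎
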